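# Maximal Clique Complexes: Enumeration Has a Logarithmic Ceiling, Sampling Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological neural networks gain expressivity by lifting a graph to a complex, and scale by keeping that complex small. We determine what a small complex can express. If a graph has $M$ maximal cliques, then message passing on its maximal clique complex is subsumed by the $O(\log M)$-dimensional Weisfeiler–Leman (WL) test on the graph, and this is tight. The same ceiling holds for rings of unbounded length and for every lifting to maximal sets that avoid finitely many induced subgraphs.

Sampling removes the ceiling. The length of a single CliqueWalk separates, with probability one, graphs that $\Omega(n)$-WL cannot separate. With one walk per node, and the first step of each walk recorded, factored cellular networks represent every graph invariant exactly in expectation. This number of walks is optimal up to a constant factor. We also disprove the conjecture of Vialle et al. that the cellular test on maximal cliques subsumes 1-WL.

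## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than color refinement, or 1-WL. A common remedy is to add higher-order cells, such as cliques or rings, and to pass messages through them [2, 3]. The cost then grows with the number of cells.

Vialle et al. [1] reduce this cost in two ways. They keep only the maximal cliques, and they replace enumeration with a random greedy procedure called CliqueWalk. They compare their simplified and factored tests (sCWL and fCWL) with the cellular WL test (CWL) on a given complex. This leaves open how much the complex itself reveals about the graph, whether it is enumerated or sampled.

We study two questions: (i) *how high in the WL hierarchy can a complex with $M$ cells reach*, and (ii) *what happens to expressivity when the cells are sampled?*

For the first question, we show that each cell has a logical description that names only $O(\log M)$ nodes, however large the cell is. Enumeration therefore needs exponentially many cells in $k$ to exceed $k$-WL.

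For the second, we show that sampling can increase expressivity. A walk makes consistent choices across the whole graph, and the WL tests cannot imitate these choices.

Our results are as follows.

- **A tight ceiling.** For maximal cliques, rings and all local liftings, a complex with $M$ cells is subsumed by $O(\log M)$-WL (Theorem 1). If a local lifting has subexponential size on a hereditary class, a constant dimension suffices (Corollary 1).
- **An exponential separation.** Some pairs of graphs require $2^{\Omega(n)}$ cells under each of these liftings, yet one sampled clique separates them (Theorem 2).
- **Completeness at linear sample size.** One ordered walk per node makes factored networks universal in expectation (Theorem 3). On connected graphs, $O(\log n)$ walks per node give a complete test even without messages along the original edges (Theorem 4).
- **A counterexample.** The conjecture of [1] fails on nine nodes (Proposition 1).

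## 2 Related Work

Cellular tests have mostly been placed in the WL hierarchy through separating examples [2, 3]. The test on full clique complexes can exceed any fixed level, because it counts cliques of every size; see the comparison in [4]. Akbari et al. [5] characterize higher-order tests by logics on a given complex. We translate such logics back to the input graph, at a cost determined by the size of the complex.

Balas and Yu [6] and Alekseev [7] bound the number of maximal cliques in graphs that exclude a fixed induced $K_{2,\dots,2}$. Yolov [8] proves a hypergraph version using semi-matchings. The forks in our proof follow these ideas. What we add is a description of every cell by a formula with few variables and no ordering of the nodes. Laubner [9] gave such a description for the maximal cliques of interval graphs.

Random node identifiers make GNNs universal [10, 11], and expected outputs of random-feature networks are studied in [12]. Other approaches delete random nodes [13], or cover the graph with random walks or depth-first searches [14, 15]. Theorem 3 needs neither identifiers nor coverage of the edges. On bounded-degree graphs it uses $O(1)$ bits of entropy per node.

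Theorem 2 builds on the parity construction of Cai, Fürer and Immerman [16] and the compatibility graph of [17]. Eickmeyer and Grohe [18] showed that randomness can overcome this parity obstruction in counting logics. Here the sampler does so without any subsequent message passing. The counting step of Theorem 4 adapts the edge reconstruction arguments of Müller [19] and Nash-Williams [20].

## 3 Preliminaries

**Notation.** Graphs are finite and simple, $n$ is the number of nodes, and logarithms have base two. We write $J+x$ for $J\cup\{x\}$. A class of graphs is *hereditary* if it is closed under induced subgraphs.

**WL tests.** Let $C^k$ be first-order logic with counting quantifiers and $k$ reusable variables. We write $G\equiv_k H$ if $G$ and $H$ satisfy the same $C^k$ sentences. For $k\ge2$ this is $k$-WL equivalence, in the convention where 2-WL has the power of color refinement [16]. It holds exactly when Duplicator wins the bijective $k$-pebble game [21].

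**Cellular tests.** A *lifting* $f$ assigns to $G=(\mathcal V,\mathcal E)$ a family $\mathcal X$ of node sets, called cells. The structure $f(G)$ has the two sorts $\mathcal V$ and $\mathcal X$, the edges of $G$, and the node–cell incidences.

The sCWL test is color refinement on the incidence graph, and it is equivalent to CWL [1]. The fCWL test also uses the edges of $G$. Neither test separates $G$ and $H$ if $f(G)\equiv_2 f(H)$. The corresponding networks are sCWN and fCWN. On a finite set of inputs, with injective aggregation, enough layers and an arbitrary readout, they compute any function of the stable color histogram [1, 3].

**Definition 1 (Local and ring liftings).** Fix $r\ge2$ and a list of graphs with between $2$ and $r$ nodes. A node set is *forbidden* if it induces a listed graph, and *admissible* if it contains no forbidden set. The associated *local lifting* takes the maximal admissible sets as its cells. The *ring lifting* takes all induced cycles.

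Forbidding a nonadjacent pair gives the maximal clique complex. Other local liftings give maximal induced complete bipartite subgraphs (allowing an empty side), maximal cluster subgraphs, and maximal $s$-plexes for fixed $s$.

**Definition 2 (Ordered CliqueWalk sample).** A CliqueWalk starts at a node and repeatedly appends a uniformly random common neighbor of the nodes chosen so far, until none remains [1]. An *ordered sample with $q$ walks per node* runs $q$ independent walks from each node and creates one cell per walk. Each incidence is labeled *first*, *second* or *later*, according to the node's position in the walk. Each cell is labeled with the index $i\in\{1,\dots,q\}$ of its walk.

The sampler is that of [1]. The labels are our addition.

## 4 Enumerating and Sampling Maximal Cliques

All proofs are in Appendix A.

### 4.1 Enumerated Complexes

Vialle et al. conjecture that CWL on maximal cliques, formulated as color refinement on the incidence graph, subsumes 1-WL.

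**Proposition 1.** There are connected nine-node graphs with different numbers of edges whose maximal clique complexes are sCWL-equivalent.

Our first main result bounds the test from above.

**Theorem 1 (Logarithmic ceiling).** Let $f$ be a local lifting or the ring lifting. There is a constant $C_f$ with the following property. If $f(G)$ has at most $M$ cells, where $M\ge2$, then for every graph $H$, every $j\ge2$ and every $k\ge C_f\,j\log M$,
$$G\equiv_k H\quad\Longrightarrow\quad f(G)\equiv_j f(H).$$
For maximal cliques and $j=2$, it suffices to take $k=6t+3$, where $t\ge1$ and $G$ has no induced $K_{2,\dots,2}$ with $t+1$ parts. One may always take $t=\lfloor\log M\rfloor$.

The case $j=2$ covers CWL, sCWL and fCWL. Larger $j$ covers higher-order tests on the complex. The theorem places no bound on the sizes of the cells.

**Corollary 1.** Suppose a local lifting produces $2^{o(n)}$ cells on the graphs of a hereditary class. Then it produces only $n^{O(1)}$ cells, and a fixed finite list of first-order formulas with parameters defines all of them. For one fixed $k$, the $k$-WL test subsumes fCWL throughout the class.

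For example, 9-WL subsumes fCWL on maximal cliques for every graph without an induced four-cycle.

### 4.2 A Single CliqueWalk

**Theorem 2 (One walk exceeds the hierarchy).** There is a constant $c>0$ such that each of the following holds for infinitely many $n$.

**(a)** There are $n$-node graphs $G\equiv_{\lfloor cn\rfloor}H$ such that all maximal cliques of one have even size and all maximal cliques of the other have odd size. The length of any one CliqueWalk therefore separates them.

**(b)** There are $n$-node graphs $G\equiv_{\lfloor n^c\rfloor}H$ and a number $S\ge n^c$ with the following property. A CliqueWalk from a uniformly random node has length at least $S^2$ in $G$, and at most $S$ in $H$, each with probability at least $0.99$.

By Theorem 1, fCWL on any local lifting or on rings needs $2^{\Omega(n)}$ cells to separate the pair in (a). Part (b) shows that the advantage of sampling does not depend on reading a parity: no fixed WL level determines even the typical walk length to within a factor smaller than $n^{\Omega(1)}$.

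**Corollary 2.** The order $\log M$ in Theorem 1 is optimal for maximal cliques and $j=2$, even when $M\le2n$.

### 4.3 Sampled Networks

Call a randomized test *complete* if non-isomorphic graphs always have different output distributions.

**Theorem 3 (One walk per node).** For every $n$ and every isomorphism-invariant real function $\varphi$ on $n$-node graphs, there is an fCWN $N$ such that
$$\mathbb E\big[N(G,\widehat{\mathcal X})\big]=\varphi(G)\qquad\text{for every $n$-node graph }G,$$
where $\widehat{\mathcal X}$ is an ordered sample with one walk per node. In particular, fCWL on this sample is complete.

The simplified network sees only the sample, but it too becomes complete with a logarithmic budget.

**Theorem 4 (The sample alone).** On connected graphs with $n\ge3$ nodes, sCWL on an ordered sample with $2\lceil\log(n+1)\rceil+3$ walks per node is complete.

Both theorems remain true if the walks are truncated at any length of at least two. The next proposition shows that the linear budget in Theorem 3 is necessary, and that some information beyond the set of sampled cliques must be kept.

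**Proposition 2.**

**(a)** For some $\varepsilon>0$ and infinitely many $n$, fCWL is not complete when it receives at most $\varepsilon n$ ordered walks from independent uniform starting nodes.

**(b)** If labels are dropped and repeated cliques are merged, fCWL is not complete for any number of walks per node.

### 4.4 Limitations

Theorems 3 and 4 concern distributions. Their distinguishing events may be exponentially unlikely, so they give no efficient isomorphism test and no guarantee for training. Theorem 2 holds for a single draw, but only on constructed pairs. We do not know whether a constant number of walks per node suffices in Theorem 4, or whether multiplicities can replace the position labels in Theorem 3.

## 5 Conclusion

Enumerated clique and ring complexes reach only logarithmically high in the WL hierarchy, measured against their size. Sampled complexes obey no such bound. One clique can do the work of exponentially many, and one ordered walk per node determines the graph in distribution. Sampling should therefore be analyzed as part of the model, since the enumerated complex does not predict its expressivity.

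## Appendix A: Proofs

### A.1 Proof of Proposition 1

For $G$, take two disjoint copies of $K_4$ minus an edge. For $H$, take a four-cycle and, for each of its edges, add a node adjacent to both endpoints. Add a universal node to each graph. The resulting graphs have 18 and 20 edges.

Each graph has four maximal cliques. One node lies in all four, four nodes lie in exactly two, and four nodes lie in exactly one. Every clique contains one, two and one nodes of these respective kinds. The incidence graphs thus have equitable partitions with identical parameters, so color refinement does not separate them. ∎

The computation reported in [1] found no counterexample on nine nodes. The pair above can be checked by hand.

### A.2 Proof of Theorem 1 and Corollary 1

Fix a local lifting with parameter $r$. Given pairs of nodes $(a_1,b_1),(a_2,b_2),\dots$, an *$i$-transversal* consists of one node from each of the first $i$ pairs.

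A *fork of length $t$* consists of a set $Z$ with $|Z|\le(r-2)t$ and $2t$ distinct nodes $a_1,b_1,\dots,a_t,b_t$ outside $Z$, such that:

- **(F1)** $Z\cup T$ is admissible for every $t$-transversal $T$.
- **(F2)** For each $i$ there are an $(i-1)$-transversal $T_i$ and a forbidden set $E_i$ with $\{a_i,b_i\}\subseteq E_i\subseteq Z\cup T_i\cup\{a_i,b_i\}$.

For maximal cliques, a fork is an induced $K_{2,\dots,2}$ with $t$ parts.

**Lemma 1.** A graph containing a fork of length $t$ has at least $2^{\gamma t}$ cells, where $\gamma=2^{3-2r}$. For maximal cliques one may take $\gamma=1$.

*Proof.* Treat the pairs independently. With probability $1/2$ leave a pair open, and otherwise select one of its nodes uniformly. Call $i$ *good* if pair $i$ is open and every node of $E_i\cap T_i$ is selected. This has probability at least $\frac12\,4^{-(r-2)}=\gamma$.

Fix an outcome with $g\ge\gamma t$ good indices. Form $2^g$ sets by taking $Z$, the selected nodes, and one node from each good pair. These sets are admissible by (F1). The union of any two contains some $E_i$, so they extend to distinct cells. For maximal cliques, leave every pair open. ∎

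**Lemma 2.** Suppose a graph has no fork of length $t+1$. Then every cell is defined by a first-order formula with at most $rt$ parameters and $r+1$ further variables. The formula belongs to a finite list that depends only on $t$ and the lifting.

*Proof.* Let $I$ be a cell. We construct the pairs one at a time. Call a set $J$ *$i$-admissible* if $J\cup T$ is admissible for every $i$-transversal $T$. We maintain a fork of length $i$ with set $Z_i$, and a maximal $i$-admissible set $I_i\supseteq Z_i$. Initially $Z_0=\emptyset$ and $I_0=I$.

If no $b\notin I_i$ makes $Z_i+b$ an $i$-admissible set, we stop. In this case
$$I_i=\{x: Z_i+x\text{ is $i$-admissible}\}.\tag{1}$$

Otherwise, choose an inclusion-maximal $J$ such that $Z_i\subseteq J\subseteq I_i$ and $J+b$ is $i$-admissible for some $b\notin I_i$. Fix such a $b$. Since $I_i$ is maximal, $J\ne I_i$. Pick $a\in I_i\setminus J$. Then
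$$I_i=\{x: J+a+x\text{ is $i$-admissible}\}.\tag{2}$$
Indeed, every $x\in I_i$ satisfies the condition, and an $x\notin I_i$ satisfying it would contradict the maximality of $J$.

By (2), there is an $i$-transversal $T$ such that $J\cup T\cup\{a,b\}$ contains a forbidden set $E$. Both $J+a$ and $J+b$ are $i$-admissible, so $E$ contains $a$ and $b$. Put
$$(a_{i+1},b_{i+1})=(a,b),\qquad Z_{i+1}=Z_i\cup(E\cap J),\qquad I_{i+1}=J.$$

We check the invariants.

- An $i$-admissible set containing $Z_i$ contains no earlier $a_l$: adding a transversal that contains $T_l+b_l$ would complete $E_l$. The same holds for $b_l$. Hence the nodes of all pairs are distinct and lie outside $Z_{i+1}$.
- The set $J$ is $(i+1)$-admissible, which gives (F1). The set $E$ gives (F2), and $|E\cap J|\le r-2$.
- Suppose $J+x$ is $(i+1)$-admissible. Then $x\in I_i$ by (2), and $J+x+b$ is $i$-admissible. The choice of $J$ forces $x\in J$. Thus $I_{i+1}$ is maximal.

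The process stops after at most $t$ steps. Take the nodes of the final fork as parameters. Equation (1) defines the last set, and (2) defines each earlier set from the next.

Each definition is a finite conjunction, over transversals, of statements that no at most $r$ nodes of a specified set form a forbidden set. Such a statement uses $x$ and $r$ further variables. The membership formula for the next set has only one free variable besides the parameters, so it can reuse these $r+1$ variables. ∎

**Lemma 3.** Suppose $G$ has at most $M$ induced cycles, and let $h=\lfloor\log M\rfloor\ge1$. There is a finite list of counting formulas, each with $h+2$ parameters and $O(h)$ variables, that defines all induced cycles of $G$. For a sufficiently large $k=O(h)$, the same list works in every $H\equiv_k G$.

*Proof.* Fix an ordered edge $(x_0,x_1)$ on an induced cycle. The initial segments of induced cycles beginning with this edge form a rooted tree with at most $M$ leaves.

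Let $P=(x_0,\dots,x_\ell)$ be a segment that is not yet a whole cycle. A node $y\notin P$ extends it exactly when:

- $y$ is adjacent to $x_\ell$ and to none of $x_1,\dots,x_{\ell-1}$; and
- some path from $y$ to $x_0$ has its interior outside the closed neighborhoods of $x_1,\dots,x_\ell$.

A shortest such path closes an induced cycle. For fixed $n$, given formulas for the nodes of $P$, this test needs $y$ and three auxiliary variables.

Use the Strahler rank on this tree. Leaves have rank zero. Any other segment has the largest rank among its children, increased by one if that rank is attained twice. A tree of rank $i$ has at least $2^i$ leaves, so the root has rank at most $h$.

The *$i$-spine* from $P$ repeatedly moves to the child of rank at least $i$, as long as there is exactly one. The rank of $P$ is at most $i$ exactly when no segment on this spine has two such children.

We claim that rank at most $i$, and each segment on the $i$-spine, can be expressed with $i+4$ variables beyond the parameters of $P$. The formulas for $P$ are used as subformulas, with their bound variables reused. For the inductive step, hold a child's last node as one more parameter and test whether its rank is at most $i-1$. For $i=0$ this test is simply false. The next node on the spine is the unique child failing the test, so its definition retains no new parameter. A spine has at most $n$ steps, which proves the claim.

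To reach a given leaf, follow the $h$-spine from the root. If the route leaves this spine, it enters a child of rank at most $h-1$. Name that child's last node by a parameter and continue along its $(h-1)$-spine, and so on. At most $h$ new parameters are used. Listing the possible numbers of steps along the spines gives the formulas.

Finally, the statement that all roots have rank at most $h$ uses $O(h)$ variables, so it also holds in $H$. ∎

**Proof of Theorem 1.** For a local lifting, put $t=\lfloor\gamma^{-1}\log M\rfloor$. By Lemma 1, $G$ has no fork of length $t+1$. This property is expressible with $r(t+1)$ variables, so $H$ has none either. Lemma 2 applies to both graphs. For rings, use Lemma 3.

In either case, one finite list of formulas defines the cells of both graphs, using $s$ parameters and $a$ further variables, where $s,a=O(\log M)$. A *code* is a formula from this list together with an $s$-tuple. Within the same bounds we can express that a code defines a cell: we check maximal admissibility, or that the segment is a whole cycle. We consider only such codes. Equality of two coded cells needs $2s+a$ variables.

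We now apply the standard translation for interpretations [22]. Replace each variable of a $C^j$ formula about the complex by an $s$-tuple, treating separately each choice of sort and defining formula. Atomic formulas translate directly.

For a counting quantifier over cells satisfying $\psi$, let $N_i$ be the number of codes whose cell satisfies $\psi$ and has exactly $i$ codes. The number of cells satisfying $\psi$ is $\sum_iN_i/i$. Testing that a cell has exactly $i$ codes needs one extra $s$-tuple. Since $n$ is fixed, each possible value of a tuple count is expressible by nested counting quantifiers and finite Boolean combinations.

The translated sentence has $(j+1)s+a$ variables and is correct on both graphs. This proves the implication. For maximal cliques, $s=2t$ and $a=3$, which gives $6t+3$ when $j=2$. ∎

**Proof of Corollary 1.** A fork of length $t$ induces a graph in the class with between $2t$ and $rt$ nodes. By Lemma 1, this graph has at least $2^{\gamma t}$ cells. The subexponential bound therefore bounds $t$. Lemma 2 gives the formulas and the polynomial bound, and the translation above gives a fixed $k$. ∎

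### A.3 Proof of Theorem 2 and Corollary 2

**Part (a).** Take a cubic expander $X$ on $v$ vertices. For an absolute $\varepsilon>0$, deleting at most $\varepsilon v$ edges leaves a component with more than $v/2$ vertices. Call it the *giant* component.

For $z\in\mathbb F_2^{E(X)}$, let $\partial z(u)$ be the sum of $z$ over the edges at $u$. Given $b\in\mathbb F_2^{V(X)}$, define a graph $G_b$ whose nodes are the following partial assignments:

- both assignments to each single edge of $X$;
- for each vertex $u$, the four assignments to its three edges that have sum $b(u)$.

Two distinct nodes are adjacent if they agree on their common domain. There are $n=7v$ nodes.

Every clique agrees with some total assignment $z$. The nodes agreeing with $z$ form a clique $\sigma_z$. These cliques are pairwise incomparable because of the single-edge nodes, so they are exactly the maximal cliques. Moreover,
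$$|\sigma_z|=|E(X)|+v-\#\{u:\partial z(u)\ne b(u)\}\equiv |E(X)|+v+\sum_u b(u)\pmod 2.$$
Take $G=G_0$ and $H=G_b$, where $b=\mathbf 1_{u_0}$ for one vertex $u_0$. Their maximal cliques have opposite parities.

We give Duplicator's strategy for $k\le\varepsilon v/3$ pebbles. Let $F$ be the union of the domains of the pebbled nodes. She maintains a vector $s$ and a vertex $u$ such that:

- $\partial s=b+\mathbf 1_u$;
- $u$ lies in the giant component of $X-F$;
- each pebbled assignment in $G$ is matched to its translate by $s$.

Initially $s=0$ and $u=u_0$. Lifting a pebble preserves these conditions.

For each domain $D$, she chooses a vertex $u_D$ in the giant component of $X-(F\cup D)$ and a path $P_D$ from $u$ to $u_D$ in $X-F$. She translates all nodes with domain $D$ by $s_D=s+\mathbf 1_{P_D}$. If $D$ consists of the edges at $y$, then $y$ is isolated in $X-(F\cup D)$. Thus $y\ne u_D$ and $\partial s_D(y)=b(y)$. Her map is therefore a bijection from $G$ to $H$.

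When Spoiler picks a node with domain $D$, she continues with $s_D$ and $u_D$. The vectors $s_D$ and $s$ agree on $F$, so the conditions persist. A common translation preserves equality and agreement of assignments, so she wins. ∎

**Proof of Corollary 2.** Each graph above has $2^{3v/2}$ maximal cliques. Add that many isolated nodes to both. Then $M\le2n$ and $\log M=O(v)$. The graphs remain $\Omega(v)$-WL-equivalent, and sCWL separates them by their cell sizes. ∎

**Part (b).** We work in the complement. There, a walk from a uniform node scans the nodes in uniformly random order and keeps each node that has no previously kept neighbor. Replacing a node by $w$ mutually adjacent twins amounts to scanning it at an exponential time of rate $w$. We may therefore assign integer rates to the nodes.

Greedy selection evaluates NOR gates when they are scanned in the right order [23]. We use von Neumann's redundancy method [24] to tolerate errors in that order.

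*Construction.* Start with the complement of $G_b$, called the *base*. An *input gate* for $u\in V(X)$ is a new node adjacent to the four assignments at $u$. After the base has selected $\sigma_z$, this gate has no kept base neighbor exactly when $\partial z(u)\ne b(u)$.

We build a formula for the parity of these $v$ inputs. Consider the block
$$(g_1\wedge g_2)\vee(g_3\wedge g_4),\qquad g_i=(y\wedge\neg y')\vee(\neg y\wedge y').$$
It has 16 input occurrences, and it outputs $y\oplus y'$ whenever at most one occurrence is wrong. Write it as a tree of $C$ NOR gates, where $C$ is constant. Recursively split the inputs into halves, and replace each occurrence of $y$ or $y'$ by its own copy of the formula for the corresponding half.

The resulting tree has depth $O(\log v)$, and its intended output is $\sum_u b(u)$. Join each gate to its children. Let $S=v^{O(1)}$ be the number of base nodes and gates. Attach $S^2$ pendant nodes to the root.

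Fix a large integer $K$. Give pendant nodes rate $1$, and gates at depth $d$ rate $\lambda_d=S^2K^{2d+2}$. If $R$ is the sum of these rates, give each base node rate $7vKR$.

After replacing nodes by twins, we have $n=v^{O(1)}$. Duplicator's bijections preserve domains, so they extend by the identity on gates, pendant nodes and twin indices. The two graphs are therefore $\Omega(v)$-WL-equivalent.

*Analysis.* With probability at least $1-1/K$, the whole base is scanned first. By memorylessness, we may then use fresh independent clocks for the other nodes. Fix the outcome on the base.

Call a gate at depth $d$ *punctual* if its time lies in $(1/(K\lambda_d),\,K/\lambda_d)$. This fails with probability at most $2/K$. A punctual child precedes its punctual parent.

Call a gate *wrong* if, in the scan restricted to the base and its own subtree, its selection differs from its intended value. Input gates are never wrong, and disjoint subtrees behave independently. A gate that precedes its parent has the same outcome in the larger scan as in its own subtree.

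Consequently, the output of a block is correct if its gates and its 16 inputs are punctual and at most one input is wrong. If each input is wrong with probability at most $\delta$, the output is wrong with probability at most
$$2(C+16)/K+120\,\delta^2.$$
For large $K$, induction bounds the error at the root by $10^{-3}$. The root precedes all pendant nodes with probability at least $1-3/K$.

For even total charge, the root is therefore rejected and all $S^2$ pendant nodes are kept. For odd total charge, the root is kept and the selected set has at most $S$ nodes. Each statement fails with probability at most $10^{-3}+4/K<0.01$. Finally, $S\ge v=n^{\Omega(1)}$. ∎

### A.4 Proof of Theorem 3

For a graph $G$, consider rooted spanning forests with one tree per component. Let $\Phi(G)$ be the largest possible sum of node depths, and call a forest attaining it *optimal*.

**Lemma 4.** In an optimal forest, every edge of $G$ joins a node to one of its ancestors. The root of each nontrivial tree has exactly one child.

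*Proof.* Suppose $xy$ joins unrelated nodes, with $x$ no deeper than $y$. Making $y$ the parent of $x$ increases the sum of depths.

Suppose a tree on $p$ nodes has a root with at least two children. One child has a subtree of size $s<p/2$. Rerooting at that child increases the sum by $p-2s$. ∎

The sample defines a *pointer map* $\pi$: the node $\pi(x)$ is the second node of the walk from $x$, and $\pi(x)=x$ if $x$ is isolated. Every choice of one neighbor per non-isolated node has positive probability. The fCWL histogram determines the stable color histogram $h(G,\pi)$ of the graph with these arcs added.

Fix an optimal forest of $G$. Let $\pi_G$ send each non-root to its parent and each non-isolated root to its only child.

**Lemma 5.** Suppose $h(H,\pi)=h(G,\pi_G)$ for a pointer map $\pi$ of $H$. Then one of the following holds:

1. $H$ has fewer components than $G$.
2. They have equally many components and $\Phi(H)>\Phi(G)$.
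3. $H\cong G$.

*Proof.* Colors recognize components with one or two nodes. The graphs have equally many of each, so we discard them.

A node is periodic under the pointer map exactly when it has a chain of $n$ successive preimages. Its color determines this property, as well as its number of preimages.

In $G$, the periodic nodes are the roots and their children. A root has one preimage, while its child has at least two. Call a node of $H$ a *root* if it is periodic and has one preimage. The two graphs have equally many roots. In $H$, as in $G$, every periodic non-root points to a root, so every cycle of $\pi$ contains a root.

Every component of $H$ contains a cycle of $\pi$. Hence $H$ has at most as many components as $G$. Suppose the numbers are equal. Then each component has exactly one cycle and one root. Deleting the arcs out of the roots leaves a rooted spanning forest of $H$ with one tree per component.

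The depth of a node is the number of pointer steps needed to reach a root, so it is determined by the node's color. The forest of $H$ thus has depth sum $\Phi(G)$. Either alternative 2 holds, or both forests are optimal.

Assume both are optimal. A node's color determines the multiset of colors of its children. Matching roots and proceeding downward gives a color-preserving isomorphism between the forests.

By Lemma 4, a node is adjacent to its ancestor at depth $i$ exactly when it has some neighbor at depth $i$. Its color determines whether it has one. All edges in both graphs join nodes to ancestors, so the forest isomorphism is a graph isomorphism. ∎

List the isomorphism classes of $n$-node graphs as $G_1,G_2,\dots$, first by increasing number of components and then by decreasing $\Phi$. Define
$$P_{ij}=\Pr\big[h(G_i,\pi)=h(G_j,\pi_{G_j})\big],$$
where $\pi$ is the random pointer map of $G_i$. The diagonal entries are positive, and Lemma 5 gives $P_{ij}=0$ for $i>j$. Thus $P$ is invertible. In particular, the histograms $h(G_j,\pi_{G_j})$ are distinct.

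Solve $\sum_jP_{ij}\rho_j=\varphi(G_i)$. Take an fCWN that outputs $\rho_j$ on the $j$-th histogram and zero on all others. Its expected output on $G_i$ is $\varphi(G_i)$. ∎

### A.5 Proof of Theorem 4

Put $L=\lceil\log(n+1)\rceil$ and $q=2L+3$. Let $G\not\cong H$ be connected graphs on $\mathcal V$. The sample defines pointer maps $\pi_1,\dots,\pi_q$, and its sCWL histogram determines the color histogram of $(\mathcal V,\pi_1,\dots,\pi_q)$. In a graph $X$, every feasible tuple of maps has probability $w_X=\prod_x\deg_X(x)^{-q}$.

**A sparse distinguishing pattern.** For an edge set $Y$ on $\mathcal V$, let $\operatorname{inj}(Y,X)$ count the permutations of $\mathcal V$ that map $Y$ into $X$. Define
$$g(Y)=w_G\operatorname{inj}(Y,G)-w_H\operatorname{inj}(Y,H)=\sum_X\mu(X)\,\mathbf 1[Y\subseteq X].$$
The sum runs over the labeled copies of $G$ and $H$. Each coefficient $\mu(X)$ is nonzero, because no graph is a copy of both.

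Fix a spanning tree $T$ of $G$. An inclusion-maximal copy $X\supseteq T$ has $g(X)\ne0$. We may therefore choose an inclusion-minimal $F$ with $g(T\cup F)\ne0$. For every $F'\subseteq F$, inclusion–exclusion gives
$$\sum_{X\supseteq T,\ X\cap F=F'}\mu(X)=(-1)^{|F\setminus F'|}\,g(T\cup F)\ne0.$$
So every subset of $F$ is the intersection of $F$ with some copy.

The copies induce at most $2n^{|U|}$ different graphs on a nonempty node set $U$. Hence $F$ has at most $1+|U|\log n\le(L+1)|U|$ edges inside $U$. By Hall's theorem, $F$ has an orientation with outdegrees at most $L+1$. The connected graph $Y=T\cup F$ thus has an orientation with outdegrees at most $L+2$, and $g(Y)\ne0$.

**Making the pattern visible.** We choose pointer maps whose arcs cover exactly the edges of $Y$.

1. Let $\pi_1=\pi_Y$, as defined in A.4.
2. Use $L+2$ maps to list the outgoing edges at each node, filling unused positions with $\pi_1$.
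3. Give the nodes of degree at least two in $Y$ distinct nonzero $L$-bit strings. By Lemma 4, each such node $x$ has a neighbor $x'$ whose depth differs from that of $\pi_1(x)$. In the last $L$ maps, point to $\pi_1(x)$ for a zero and to $x'$ for a one. Nodes of degree one point to their only neighbor.

Color refinement recognizes the root of $\pi_1$, then the depths, and then the strings. Every node of degree at least two therefore has a unique color. Since $Y$ is connected and $n\ge3$, every arc has such an endpoint. Any color-preserving bijection to a tuple with the same histogram consequently preserves all arcs.

This histogram thus occurs exactly when the sampled tuple is isomorphic to $\pi=(\pi_1,\dots,\pi_q)$. In a graph $X$, its probability is
$$\frac{w_X\operatorname{inj}(Y,X)}{|\operatorname{Aut}\pi|}.$$
The probabilities for $G$ and $H$ differ because $g(Y)\ne0$. ∎

### A.6 Proof of Proposition 2

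**(a)** There are non-isomorphic bounded-degree graphs that are $\Omega(n)$-WL-equivalent [16]. Subdividing every edge preserves these properties and makes the graphs triangle-free. A sample of $W$ walks is then a $2W$-tuple of nodes. Both its probability and its fCWL histogram depend only on its $C^{2W+2}$ type. For $W\le\varepsilon n$ with $\varepsilon$ small, the two graphs realize each such type equally often. Their output distributions coincide.

**(b)** Start with $C_8$ and with two disjoint copies of $C_4$. For each edge, add a node adjacent to both endpoints. The maximal cliques are the eight resulting triangles. Each new node lies in only one of them, so every sample contains all eight.

In both graphs, an original node has two original neighbors, two new neighbors and two cells. A new node has two original neighbors and one cell. Each cell has two original nodes and one new node. The fCWL histograms therefore always agree, although only one of the graphs is connected. ∎
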